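# Demand Side Management with Unequal and Uncertain Discount Factors: Order-Optimal Schedules and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—**In the repeated demand side management game of Song, Xiao and van der Schaar, $m$ of $N$ consumers with equal shiftable loads leave the peak each day. A deterministic schedule gives every consumer a prescribed discounted share of this duty. Their mechanism needs a single discount factor, common to all consumers and known to the utility company. We determine, up to absolute constants, how far this assumption can be relaxed. Let $\gamma>0$ be the least distance of a target share from 0 or 1, and let consumer $i$'s discount factor $\delta_i$ be known only to lie in a set $D_i$. If $\sum_{\delta\in D_i}(1-\delta)\le\gamma/1200$ for every $i$, one schedule meets all targets exactly in every case. It is incentive-compatible when each target is at least $20(1-\delta_i)$ below the consumer's break-even share. Conversely, for any common set $D\subseteq[1-\gamma,1)$, no schedule is exact unless this sum is at most $7000\gamma$. If only $\delta_i\ge1-\varepsilon$ is known, with $\varepsilon\le\gamma$, the least worst-case error lies between $\gamma e^{-630\gamma/\varepsilon}$ and $12\varepsilon e^{-\gamma/(1200\varepsilon)}$. Finally, known unequal discount factors admit an envy-free schedule whenever all $1-\delta_i\le\min\{m,N-m\}/(2500N)$, which is optimal apart from the constant.

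***Keywords—Demand Side Management; Repeated Games; Unequal Discounting; Robust Scheduling; Envy-Freeness; Lower Bounds.***

## I. INTRODUCTION

Under critical peak pricing, every consumer pays less when enough consumers move their load away from the peak. Those who move bear a discomfort cost. Song, Xiao and van der Schaar [1] proposed a *Demand Side Management (DSM)* mechanism in which this duty passes among the consumers. The order of turns is chosen so that each consumer's discounted cost equals a target.

That order is computed from one discount factor $\delta$. Households differ in patience, however, and a meter does not measure it. We therefore ask how much heterogeneity and uncertainty in $\delta$ a single order of turns can absorb.

The two behave differently. For a given interior target, heterogeneity does not accumulate across consumers, so a separate condition on each consumer suffices. Uncertainty does accumulate. The candidate values of $1-\delta$ add up, and the available budget has the order of the least distance of a target share from 0 or 1.

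### *A. Related Work*

Exact delivery of payoffs by deterministic sequences goes back to Sorin [2] and Fudenberg and Maskin [3], for a common known discount factor. Lehrer and Pauzner [4] and Dasgupta and Ghosh [5] study unequal known factors. Blackwell equilibria [6] remain equilibria for all large discount factors, but their payoffs may vary with the factor.

Mackenzie and Komornik [7] study the fair division of a sequence of time slots. Brandl and Mackenzie [8] prove that sufficient patience, depending on $N$, guarantees an envy-free division. Their preferences are more general than geometric discounting. To our knowledge, no published result shows that a horizon $1/(1-\delta_i)$ linear in $N$ suffices, even in the geometric case.

The closest analytic results correspond to two consumers. For Konyagin's fair duel problem, Güntürk [9] constructed one order of turns whose bias is exponentially small in $1/(1-\delta)$. A theorem of Borwein, Erdélyi and Kós [10] excludes faster than exponential decay. By a result of Hare and Sidorov [11], the vectors of shares under $K$ distinct factors form a set with nonempty interior when the product of the factors is at least $2^{-1/K}$. Krahmer and Ward [12] give amplitude-dependent lower bounds for the related problem of quantizing bandlimited signals.

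Our construction must coordinate $N$ sequences with different discount factors and a fixed daily sum. Our lower bounds must scale with a share that can be as small as $1/N$ or smaller. Table I summarizes the comparison.

TABLE I. COMPARISON WITH EXISTING WORKS

| | Turns per day | Discount factors | Result |
|---|---|---|---|
| [1] | $m$ of $N$ | Common, known | Exact targets, stated for $1-\delta\le 1/(N-m+1)$ |
| [8] | 1 of $N$ | Unequal, known | Envy-freeness for sufficiently patient agents |
| [9][10] | 1 of 2 | Unknown | Error $e^{-\Theta(1/(1-\delta))}$ for equal shares |
| [11] | 1 of 2 | $K$ values | Nonempty interior if $\prod\delta\ge2^{-1/K}$ |
| This work | $m$ of $N$ | Unequal, uncertain | Exact targets within a budget $\Theta(\gamma)$ per consumer |
| This work | $m$ of $N$ | Unequal, known | Envy-freeness at the optimal order of patience |

### *B. Our Contributions*

- *Exact robust schedules:* We construct a schedule that is exact on a separate set of discount factors for each consumer. Its constants do not depend on $N$ or $m$ (Theorems 1 and 2).
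- *Matching lower bounds:* For a common set of candidates in $[1-\gamma,1)$, the budget is optimal up to a constant for every interior target and every such set (Theorem 3 and Corollary 1). We also find the order of the optimal error exponent for an interval of candidates (Theorem 4).
- *Envy-freeness:* For known geometric discount factors, we find the order of the patience that guarantees an envy-free schedule (Theorem 5).

Feeding rounding errors back through a filter is the principle of sigma-delta quantization [9][13]. We combine it with Newman's inequality [14] and with flow rounding as in proportionate-fair scheduling [15]. The new step in the construction is to filter the errors of each *pair* of consumers. This preserves the daily total while giving each consumer its own set of exact discount factors.

Section II states the model and Section III the results. Section IV evaluates the bounds, and Section V concludes. The main proofs are in the Appendix.

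## II. SYSTEM MODEL

### *A. Energy Scheduling Game*

We use the game of [1] with consumers of medium discomfort cost. There are $N$ consumers with the same shiftable peak load. The peak price is low exactly when the total reduction is at least $m$ such loads, where $1\le m<N$. As in the analysis of [1], shifted load does not make another time slot critical.

We measure daily costs in excess of the bill at the low price, so they are nonnegative. Consumer $i$'s costs are as follows.

- Its desired consumption pattern costs $0$ at the low price and $b_i>0$ at the high price.
- Every other pattern costs more than $b_i$, by [1, (6)].
- The least discomfort at which it can remove its whole shiftable peak load is $d_i>b_i$.

Thus it is a one-shot Nash equilibrium for everyone to keep the desired pattern. We call $\theta_i=b_i/d_i$ the *break-even share*.

### *B. Schedules and Incentives*

A *schedule* is a sequence $x(t)\in\{0,1\}^N$, $t=0,1,\ldots$, with $\sum_i x_i(t)=m$. Consumer $i$ is *active* on day $t$ if $x_i(t)=1$, and its cost that day is $d_ix_i(t)$. Its *continuation share* and its *share* under a discount factor $\delta\in(0,1)$ are

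$$G_i(\delta;t)=(1-\delta)\sum_{s\ge0}\delta^s x_i(t+s),\qquad G_i(\delta)=G_i(\delta;0).\tag{1}$$

As in [1], there is no randomization, so these are realized shares.

Consumers follow the schedule until a high price is observed, and keep their desired patterns from then on. The schedule is *Incentive-Compatible (IC)* at $(\delta_1,\ldots,\delta_N)$ if these strategies form an equilibrium after every public history.

*Lemma 1:* A schedule is IC if $G_i(\delta_i;t)\le\theta_i$ for all $i$ and $t$.

*Proof:* After a high price, a one-shot equilibrium is repeated. Before that, consider a one-day deviation. If the price stays low, the deviation changes no public signal and saves nothing, since an active consumer must still remove its whole shiftable load. If the price becomes high, the deviator pays at least $b_i$ on that day and on every later day. Compliance has average cost $d_iG_i(\delta_i;t)\le b_i$. The one-shot deviation principle completes the proof. □

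### *C. Problem Formulation*

A *target* is a vector $g\in(0,1)^N$ with $\sum_i g_i=m$. For a common discount factor, targets correspond to interior points of the Pareto face in [1, Theorem 2]. For unequal factors, we treat the target as a fairness requirement and do not claim Pareto optimality. Put

$$\gamma_i=\min\{g_i,1-g_i\},\qquad\gamma=\min_i\gamma_i.$$

The utility company knows only that $\delta_i\in D_i\subset(0,1)$. A schedule is *exact* if $G_i(\delta)=g_i$ for every $i$ and every $\delta\in D_i$. We ask when an exact schedule exists. We use the notation

$$\Lambda(D)=\sum_{\delta\in D}(1-\delta),\qquad \Delta(\delta,\rho)=\frac{|\delta-\rho|}{1-\delta\rho}.$$

## III. ORDER-OPTIMAL STRATEGIES

### *A. Benchmark – Rotation and the Index Rule*

If $N=km$, the consumers can rotate in $k$ groups. The first group's share is

$$\frac{1-\delta}{1-\delta^k}=\frac1k+\frac{k-1}{2k}(1-\delta)+O_k\big((1-\delta)^2\big).$$

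Rotation needs no knowledge of $\delta$, but it has a first-order error.

The algorithm of [1] instead updates indices by $g_i\leftarrow(g_i-(1-\delta)x_i)/\delta$. Its analysis uses the fact that the indices always sum to $m$. This invariant is lost when each consumer has its own $\delta_i$.

### *B. Robust DSM Mechanism*

We first show how to round a fractional plan $q(t)$. Let $Q_i(\delta;t)$ and $Q_i(\delta)$ be defined by (1) with $q$ in place of $x$.

*Theorem 1:* Let $0<\mu\le1/2$, and let $q(t)\in[\mu,1-\mu]^N$ satisfy $\sum_iq_i(t)=m$ for all $t$. Let each $D_i$ be a finite or countable list in $(0,1)$, with repetitions allowed and counted, such that $\Lambda(D_i)\le\mu/1200$. Then some schedule satisfies, for all $i$, $t$ and $\delta\in(0,1)$,

$$\Big|\sum_{s\le t}\big(x_i(s)-q_i(s)\big)\Big|\le10,\tag{2}$$

$$|G_i(\delta;t)-Q_i(\delta;t)|\le20(1-\delta),\tag{3}$$

$$|G_i(\delta)-Q_i(\delta)|\le12(1-\delta)\prod_{\rho\in D_i}\Delta(\delta,\rho).\tag{4}$$

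*Proof:* See Appendix A. □

Table II gives the construction for finite lists without repetitions.

TABLE II. ROBUST DSM ALGORITHM

| Step | Operation |
|---|---|
| Initialize | Set $L=\lceil17/\mu\rceil$ and $v(t)=0$ for $t<0$. For each pair $i,j$, take weights $\alpha^{ij}=\alpha^{ji}$ from Lemma 2 for the set $D_i\cup D_j$. Repeat Steps 1–4 for $k=0,1,\ldots$ |
| 1 | For $kL\le t<(k+1)L$, compute $p(t)$ by (5). |
| 2 | On these days, set $\tilde p(t)=p(t)-v(kL-1)/L$. |
| 3 | Round this block of $\tilde p$ to $x$ by Lemma 3. |
| 4 | On these days, update $v(t)=v(t-1)+x(t)-p(t)$. |

With $v_{ij}=v_i-v_j$, the corrected plan in Step 1 is

$$p_i(t)=q_i(t)-\frac1{NL}\sum_{j=1}^N\sum_{n\ge1}\alpha^{ij}_n\big[v_{ij}(t-nL)-v_{ij}(t-(n+1)L)\big].\tag{5}$$

Constant plans give the following guarantees.

*Theorem 2:* Let $g$ be a target.

(a) If $\Lambda(D_i)\le\gamma/1200$ for every $i$, an exact schedule exists.

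(b) There is a schedule, depending only on $g$, such that for all $i$ and all $\delta\in(0,1)$,

$$|G_i(\delta)-g_i|\le12(1-\delta)\exp\Big(-\frac{\gamma}{1200(1-\delta)}\Big).\tag{6}$$

Both schedules are IC at every profile with $g_i+20(1-\delta_i)\le\theta_i$ for all $i$.

*Proof:* See Appendix B. □

*Remark:* Some margin below $\theta_i$ is unavoidable. A consumer who is inactive on day 0 has continuation share $g_i/\delta_i$ on day 1, and can always hold its daily cost to $b_i$. Hence IC forces $g_i\le\delta_i\theta_i$ for at least $N-m$ consumers. This restriction is missing from [1, Theorems 3 and 4], and we do not use those theorems.

### *C. Limits of Robustness*

The next bound applies to every zero-one sequence, whatever its incentive properties.

*Theorem 3:* Let $x_i$ be any zero-one sequence and let $g_i\in(0,1)$. The solutions of $G_i(\delta)=g_i$ in $(0,1)$, if any, form a finite or infinite sequence $\delta^{(1)}<\delta^{(2)}<\cdots$, and

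$$\sum_{k\ge2}\big(1-\delta^{(k)}\big)\le6750\,\gamma_i.\tag{7}$$

*Proof:* See Appendix C. □

*Corollary 1:* Let $g$ be any target, and let $D_i=D\subseteq[1-\gamma,1)$ for all $i$. Then

$$\Lambda(D)\le\frac{\gamma}{1200}\ \Longrightarrow\ \text{an exact schedule exists}\ \Longrightarrow\ \Lambda(D)\le7000\gamma.$$

For equal shares $g_i=m/N$, this holds for every $D\subset(0,1)$.

*Proof:* Use Theorem 2(a), and apply Theorem 3 to a consumer with $\gamma_i=\gamma$. The least element of $D$ contributes at most $\gamma$. For equal shares, exactness itself forces $D\subseteq[1-\gamma,1)$. Indeed, a consumer active on day 0 gives $1-\delta\le m/N$, and an inactive one gives $m/N\le\delta$. □

For example, take $K$ common candidates in $[1-\varepsilon,1-\varepsilon/2]$, with $\varepsilon\le\gamma$. They can always be served exactly if $K\le\gamma/(1200\varepsilon)$, and never if $K>14000\gamma/\varepsilon$. For a whole interval, an error must remain.

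*Theorem 4:* For every zero-one sequence $x_i$, every $g_i\in(0,1)$ and every $0<\varepsilon\le\gamma_i$,

$$\max_{1-\varepsilon\le\delta\le1-\varepsilon/2}|G_i(\delta)-g_i|\ge\gamma_i\,e^{-630\gamma_i/\varepsilon}.$$

Consequently, for every target and every $0<\varepsilon\le\gamma$,

$$\gamma\,e^{-630\gamma/\varepsilon}\le\inf_x\ \max_i\ \sup_{1-\varepsilon\le\delta<1}|G_i(\delta)-g_i|\le12\varepsilon\,e^{-\gamma/(1200\varepsilon)}.\tag{8}$$

*Proof:* See Appendix D. □

The single schedule of Theorem 2(b) thus has an exponent of optimal order for all such $\varepsilon$ at once.

### *D. Envy-Free Schedules*

Consumers may also compare their turns with each other's. A schedule is *envy-free* if $G_i(\delta_i)\le G_j(\delta_i)$ for all $i,j$.

We could obtain this from equal shares that are exact on $\{\delta_1,\ldots,\delta_N\}$. For distinct factors, Corollary 1 shows that this approach requires a bound on the sum over all consumers. The next theorem needs only a bound on the maximum, which saves a factor of up to $N$.

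*Theorem 5:* Let $\delta_1,\ldots,\delta_N\in(0,1)$ be known, and put $\varepsilon=\max_i(1-\delta_i)$ and $\gamma_0=\min\{m,N-m\}/N$.

(a) If $\varepsilon\le\gamma_0/2500$, an envy-free schedule exists. It is IC if $\theta_i\ge m/N+102\varepsilon$ for all $i$.

(b) If all discount factors are equal and $\varepsilon>\gamma_0$, no schedule is envy-free.

*Proof:* The plan is tilted so that each consumer prefers its own role by an amount quadratic in $\Delta(\delta_i,\delta_j)$. A double zero in (4) makes the rounding error quadratic as well. See Appendix E. □

Take $m=N-1$ and regard the daily exemption as a good. This is the problem of [7][8] with geometric discounting. An envy-free division then exists whenever all $\delta_i\ge1-1/(2500N)$, and it can fail to exist below $1-1/N$.

## IV. NUMERICAL RESULTS

The figures here are evaluations of the bounds, not simulations. Take equal shares with $m/N=1/4$. Suppose every candidate factor satisfies $1-\delta\le10^{-4}$ per day, which corresponds to annual discount rates of up to about 3.7%.

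Theorem 2(a) then gives exact shares with two arbitrary candidates per consumer, and the schedule is IC if all $\theta_i\ge0.252$. For known factors, Theorem 5 gives an envy-free schedule that is IC if all $\theta_i\ge0.2602$. Both statements hold for any population size, even if no two consumers have a candidate in common.

The constants are not optimized. In particular, the patience conditions of Theorems 2(a) and 5(a) do not cover the value $\delta=0.995$ simulated in [1].

## V. CONCLUSIONS

Exact sharing of peak reduction does not need a common known discount factor. It suffices that each consumer's candidate values of $1-\delta$ sum to a small multiple of $\gamma$, and no deterministic schedule improves this condition by more than a constant factor. The same construction gives an error exponent of optimal order for an interval of candidates, and envy-freeness at the optimal order of patience. We have not determined the best constants, and we have not treated unequal shiftable loads or strategic reporting of discount factors.

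## APPENDIX

### *A. Proof of Theorem 1*

We use Newman's inequality [14]. If $P(t)=\sum_kc_ke^{-\lambda_kt}$ is a finite real sum with distinct $\lambda_k>0$, then

$$\|P'\|\le11\Big(\sum_k\lambda_k\Big)\|P\|,$$

where $\|\cdot\|$ is the supremum norm on $[0,\infty)$. Throughout, $L=\lceil17/\mu\rceil\le17.5/\mu$.

*Lemma 2:* Let $S\subset(0,1)$ be finite with $\Lambda(S)\le\mu/600$. There are real numbers $\alpha_n$ with $\sum_{n\ge1}|\alpha_n|\le2$ such that

$$A(z)=\sum_{n\ge1}\alpha_nz^{nL}\,\frac{1+z+\cdots+z^{L-1}}L$$

equals 1 on $S$.

*Proof:* Let $P$ lie in the span of the functions $t\mapsto\rho^t$, $\rho\in S$. Each $\rho$ is at least $1199/1200$, and $\ln(1/\rho)\le(1-\rho)/\rho$. Newman's inequality therefore gives

$$\tfrac32L\|P'\|\le\tfrac32\cdot\tfrac{17.5\cdot11}{600}\cdot\tfrac{1200}{1199}\,\|P\|\le\tfrac12\|P\|.$$

Let $\bar P_n$ be the mean of $P$ on the block $\{nL,\ldots,nL+L-1\}$. Every real $t\ge0$ has mean distance at most $3L/2$ from the points of some block with $n\ge1$. Hence $\|P\|\le\sup_{n\ge1}|\bar P_n|+\|P\|/2$, and so $|P(0)|\le2\sup_{n\ge1}|\bar P_n|$.

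Thus $(\bar P_n)_{n\ge1}\mapsto P(0)$ is a well-defined linear functional of norm at most 2 on a subspace of $c_0$, the space of sequences tending to zero. By the Hahn–Banach theorem, it is represented by some $\alpha\in\ell^1$ of norm at most 2. Taking $P(t)=\rho^t$ gives $A(\rho)=1$. □

The next lemma is standard; compare [15].

*Lemma 3:* If $y(1),\ldots,y(L)\in[0,1]^N$ each have sum $m$, there are $x(1),\ldots,x(L)\in\{0,1\}^N$, each with sum $m$, such that $|\sum_{s\le\ell}(x_i(s)-y_i(s))|<1$ for all $i,\ell$.

*Proof:* Give each day $\ell$ a node with supply $m$, and an arc of capacity 1 to each node $(i,\ell)$. Join $(i,\ell)$ to $(i,\ell+1)$ by an arc whose flow must lie between the floor and the ceiling of $\sum_{s\le\ell}y_i(s)$. Identify all nodes $(i,L+1)$ with the sink. The vectors $y$ define a feasible flow. All bounds are integers, so an integral feasible flow exists, and it defines $x$. □

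Assume first that the lists $D_i$ are finite and have no repetitions. Since $\Lambda(D_i\cup D_j)\le\mu/600$, Lemma 2 supplies weights $\alpha^{ij}=\alpha^{ji}$ and functions $A_{ij}$.

*Step 1: The algorithm is well defined.* We show by induction on $k$ that

$$|v_i(kL-1)|<1,\qquad |v_i(t)|<2\ \text{ and }\ \sum_iv_i(t)=0\quad\text{for }t<kL.\tag{9}$$

This holds for $k=0$. For $t$ in block $k$, formula (5) uses only days before $kL$. Each bracket in (5) has absolute value at most 8, so $|p_i(t)-q_i(t)|\le16/L$. It follows that $|\tilde p_i(t)-q_i(t)|\le17/L\le\mu$, and hence $\tilde p(t)\in[0,1]^N$.

The summands in (5) are antisymmetric in $i,j$. Therefore $p(t)$ and $\tilde p(t)$ have sum $m$, Lemma 3 applies, and $v(t)$ keeps sum zero. For $1\le\ell\le L$,

$$v_i(kL+\ell-1)=\Big(1-\frac\ell L\Big)v_i(kL-1)+\sum_{s=kL}^{kL+\ell-1}\big(x_i(s)-\tilde p_i(s)\big).$$

This has absolute value below 2, and below 1 when $\ell=L$. So (9) holds for $k+1$.

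*Step 2: The error bounds.* Put $u_i(t)=\sum_{s\le t}(x_i(s)-q_i(s))$. Let $U_i(z)$ and $V_i(z)$ be the generating functions of $u_i$ and $v_i$.

The sequence $x_i-p_i$ has generating function $(1-z)V_i$. By (5), the sequence $p_i-q_i$ has generating function $-(1-z)N^{-1}\sum_jA_{ij}(V_i-V_j)$. Adding these and using $\sum_jV_j=0$, we obtain

$$U_i=V_i-\frac1N\sum_jA_{ij}(V_i-V_j)=\frac1N\sum_j(1-A_{ij})(V_i-V_j).\tag{10}$$

The Taylor coefficients of $A_{ij}$ have absolute sum at most 2. The first expression in (10) thus gives $|u_i(t)|\le2+2\cdot4=10$, which is (2). Summation by parts, with $u_i(-1)=0$, gives

$$G_i(\delta;t)-Q_i(\delta;t)=(1-\delta)\Big[(1-\delta)\sum_{s\ge0}\delta^su_i(t+s)-u_i(t-1)\Big],$$

and (3) follows.

The function $1-A_{ij}$ is bounded by 3 on the closed unit disk and vanishes on $D_i$. Divide it by the factors $(z-\rho)/(1-\rho z)$, $\rho\in D_i$, which have modulus 1 on the unit circle. The maximum principle gives

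$$|1-A_{ij}(\delta)|\le3\prod_{\rho\in D_i}\Delta(\delta,\rho).$$

Also $|V_i(\delta)-V_j(\delta)|\le4/(1-\delta)$ and $G_i(\delta)-Q_i(\delta)=(1-\delta)^2U_i(\delta)$. The second expression in (10) now gives (4).

*Step 3: General lists.* Keep the first $n$ entries of each list, and increase them slightly to make them distinct. This does not increase $\Lambda$. Choose the total perturbation to tend to zero as $n\to\infty$. For each $\delta$, the products in (4) then converge to those of the original lists.

Each day has finitely many possible active sets. So a subsequence of the resulting schedules is eventually constant on each day. All shares converge along it, and the limit schedule satisfies (2)–(4). □

### *B. Proof of Theorem 2*

Apply Theorem 1 with $q(t)=g$ and $\mu=\gamma$. A set with finite $\Lambda$ is at most countable, so (4) gives (a).

For (b), put $\kappa=\gamma/1200$, and let every list consist of $n$ copies of $\rho_n=1-\kappa/n$. For fixed $\delta$ and large $n$,

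$$\Delta(\delta,\rho_n)^n=\Big(1-\frac{\kappa(1+\delta)}{n(1-\delta\rho_n)}\Big)^n\longrightarrow\exp\Big(-\kappa\,\frac{1+\delta}{1-\delta}\Big).$$

A subsequential limit of these schedules, as in Step 3, satisfies (3) and (6) for every $\delta$.

In both cases, (3) and Lemma 1 give the IC statement. □

### *C. Proof of Theorem 3*

Drop the index $i$. Replacing $(x,g)$ by $(1-x,1-g)$ if necessary, assume $g\le1/2$. For $|z|<1$, put

$$X(z)=\sum_tx(t)z^t,\qquad G(z)=(1-z)X(z),\qquad F(z)=X(z)-\frac g{1-z}.$$

Since $G(0)\in\{0,1\}$, we have $|G(0)-g|\ge g$. The following lemma uses the indivisibility of a turn to find a point near 1 where $G$ is far from $g$.

*Lemma 4:* Let $r\in[1/2,1)$ satisfy $|G(r)-g|<g/2$. Let $\beta$ be the largest point of $(0,r)$ with $|G(\beta)-g|=g/2$, and put $R=r-\beta$. Then

$$\beta\ge1/16,\qquad1-\beta\le\max\{2(1-r),18g\}.\tag{11}$$

Moreover, the function

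$$f(w)=\frac{1-\beta}{128g}\,(1-w)^2F(\beta+Rw)$$

is analytic on a neighborhood of the closed unit disk, $|f(0)|=1/256$, and

$$|f(w)|\le\frac{(1-|z|)\,|F(z)|}{4g}\le1\qquad\text{for }|w|=1,\ z=\beta+Rw.\tag{12}$$

*Proof:* The point $\beta$ exists by continuity, and $g/2\le G\le3g/2$ on $[\beta,r]$. If $\beta>r^2$, then (11) is immediate.

Otherwise $s=\sqrt\beta$ lies in $(\beta,r]$. The coefficients of $X$ are 0 or 1, so $X(s^2)\le X(s)^2$. Since $1-s\ge(1-\beta)/2$,

$$\frac g{2(1-\beta)}\le X(\beta)\le\frac{9g^2}{4(1-s)^2}\le\frac{9g^2}{(1-\beta)^2}.$$

Hence $1-\beta\le18g$. If $x(0)=1$, then $1-\beta\le G(\beta)\le3/4$. If $x(0)=0$, then $X(s^2)\le sX(s)$, so $G(\beta)\le s(1+s)G(s)$. This gives $s(1+s)\ge1/3$, and hence $s>1/4$. In both cases (11) holds.

Analyticity follows from $|\beta+Rw|\le r<1$ on the closed disk, and the value of $|f(0)|$ from the definition of $\beta$. For $|w|=1$ we have $|z|^2=r^2-\beta R|1-w|^2$. Therefore

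$$2(1-|z|)\ge1-|z|^2\ge(1-r)+\frac{R|1-w|^2}{16}\ge\frac{(1-\beta)|1-w|^2}{16}.$$

This is the first inequality in (12).

For the second, note that $(1-|z|)|F(z)|\le G(|z|)+g$. If $|z|\ge\beta$, then $G(|z|)\le3g/2$. If $|z|<\beta$, then $X(|z|)\le X(\beta)$ and $1-|z|\le1-\beta+R\le2(1-\beta)$, so $G(|z|)\le2G(\beta)\le3g$. □

Let $Z$ be the set of zeros of $F$ in $(0,1)$. Since $F(0)\ne0$, it has no accumulation point in $[0,1)$, so it can be listed in increasing order. Let $Z'$ be $Z$ without its least element. We may assume that $Z'$ is nonempty.

*Step 1: Every $\delta\in Z'$ satisfies $\delta\ge1/2$ and $1-\delta\le eg$.* Let $\tau$ be the first day with $x(\tau)=1$. Then $g\ge(1-\delta)\delta^\tau$, which proves the claim if $\tau=0$.

If $\tau\ge1$, each term $(1-z)z^t$ with $t\ge\tau$ is strictly increasing on $[0,\tau/(\tau+1)]$. So this interval contains at most one point of $Z$. Hence $\delta>\tau/(\tau+1)\ge1/2$ and $\delta^\tau>1/e$.

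*Step 2: For $r\in Z'$ and the corresponding $\beta$ of Lemma 4,*

$$\Lambda\big(Z\cap(\beta,r]\big)\le250(1-\beta).\tag{13}$$

Split $Z\cap(\beta,r)$ into the set $S$ of points with $1-\delta\le2(1-r)$ and the remaining set $S'$. Jensen's formula gives little weight to zeros close to $r$. We therefore first show that the points of $S$ make $f$ small on an arc.

Suppose that $H(z)=\sum_th_tz^t$ has coefficients in $[-g,1-g]$ and that $H(\delta)=0$. The coefficient of $z^t$ in $(1-\delta)H(z)/(z-\delta)$ is $(1-\delta)\sum_{s\ge0}\delta^sh_{t+1+s}$, which again lies in $[-g,1-g]$. By repeated division, the coefficients $h_t$ of

$$H(z)=F(z)\prod_{\delta\in S}\frac{1-\delta}{z-\delta}$$

are at least $-g$. Also $H(r)=0$. Hence, for $|z|\le r$,

$$|H(z)|\le\sum_t(h_t+2g)r^t=\frac{2g}{1-r}.$$

Consider the arc of the unit circle with $|\arg w|\le(1-r)/(2(1-\beta))$. There $z=\beta+Rw$ satisfies $|z-r|\le(1-r)/2$. Consequently $1-|z|\le\frac32(1-r)$, and for $\delta\in S$,

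$$|z-\delta|\le(1-\delta)-\tfrac12(1-r)\le\tfrac34(1-\delta).$$

By (12), $|f|\le(3/4)^{|S|}$ on this arc, and $|f|\le1$ on the rest of the circle.

Each $\delta\in S'$ gives a zero $(\delta-\beta)/R$ of $f$. Jensen's formula, which remains valid with zeros on the circle, yields

$$\ln256\ge\sum_{\delta\in S'}\ln\frac R{\delta-\beta}+|S|\,\frac{(1-r)\ln(4/3)}{2\pi(1-\beta)}.$$

For $\delta\in S'$, the logarithm is at least $(r-\delta)/R\ge(1-\delta)/(2(1-\beta))$. For $\delta\in S$, we have $1-r\ge(1-\delta)/2$. Since $4\pi/\ln(4/3)<44$,

$$\Lambda(S\cup S')\le44(\ln256)(1-\beta)\le245(1-\beta).$$

Adding $1-r\le1-\beta$ proves (13).

*Step 3: Summing over scales.* Fix $r_1\in Z'$. Given $r_j$, let $\beta_j$ be its point from Lemma 4, and let $r_{j+1}$ be the largest element of $Z'$ below $\beta_j$, if there is one. The process stops at some $r_J$, and the intervals $(\beta_j,r_j]$ cover $Z'\cap(0,r_1]$.

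Since $X$ is nondecreasing on $[0,1)$, for $j<J$ we have

$$\frac g{1-r_{j+1}}\le\frac{G(\beta_j)}{1-\beta_j}\le\frac g{1-r_j}.$$

If $G(\beta_j)=3g/2$, then $1-\beta_j\ge\frac32(1-r_j)$. If $G(\beta_j)=g/2$, then $1-r_{j+1}\ge2(1-\beta_j)$. In either case $1-r_{j+1}\ge\frac32(1-r_j)$. By Step 1,

$$\sum_{j<J}(1-\beta_j)\le\sum_{j=2}^J(1-r_j)\le3(1-r_J)\le9g.$$

By (11) and Step 1, $1-\beta_J\le18g$. Hence (13) gives $\Lambda(Z'\cap(0,r_1])\le250\cdot27g=6750g$. Since $r_1$ was arbitrary, (7) follows. □

### *D. Proof of Theorem 4*

We use the Beurling–Nevanlinna theorem [16, Section 4.5]. If $\psi\le0$ is subharmonic on the unit disk and $\inf_{|\zeta|=s}\psi(\zeta)\le-1$ for every $s\in[0,1)$, then

$$\psi(\zeta)\le-\frac2\pi\arcsin\frac{1-|\zeta|}{1+|\zeta|}.$$

Keep the notation of Appendix C, so that $g=\gamma_i\le1/2$. Let $E$ be the maximum in the theorem. It is positive because $F$ is not identically zero. We may assume $E<g/2$.

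Apply Lemma 4 with $r=1-\varepsilon/2$. Then $\beta<1-\varepsilon$ and $R\le1-\beta\le18g$. The map $w\mapsto\beta+Rw$ takes an interval $[\rho,1]$ onto $[1-\varepsilon,r]$, where

$$0<\rho<1,\qquad1-\rho=\frac{\varepsilon}{2R}\ge\frac{\varepsilon}{36g}.$$

For $w\in[\rho,1]$ and $z=\beta+Rw$, we have $|F(z)|\le E/(1-z)$ and $1-z\ge(1-\beta)(1-w)$. Thus $|f(w)|\le E/g$. Also $|f|\le1$ on the disk, by (12) and the maximum principle.

Apply the quoted theorem at $\zeta=-\rho$ to

$$\psi(\zeta)=\frac{1}{\ln(g/E)}\ln\Big|f\Big(\frac{\zeta+\rho}{1+\rho\zeta}\Big)\Big|.$$

It gives

$$\frac{\ln256}{\ln(g/E)}\ge\frac2\pi\arcsin\frac{1-\rho}{1+\rho}\ge\frac{1-\rho}\pi\ge\frac\varepsilon{36\pi g}.$$

Since $36\pi\ln256<630$, we obtain $E\ge ge^{-630g/\varepsilon}$.

Choosing a consumer with $\gamma_i=\gamma$ gives the lower bound in (8). The upper bound follows from (6). □

### *E. Proof of Theorem 5*

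(a) Put $\lambda_i=(1-\delta_i)/(1+\delta_i)$. Then

$$\Delta_{ij}:=\Delta(\delta_i,\delta_j)=\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j}.$$

For $0<a<1$, the sequence $k_a(t)=(1-a)^t/(1+a)^{t+1}$ takes values in $(0,1)$. Its discounted average under $\delta_i$ is $\lambda_i/(\lambda_i+a)$.

Let $\varphi_j=k_{\lambda_j/2}-k_{2\lambda_j}$, so that $|\varphi_j(t)|<1$. Its discounted average under $\delta_i$ is

$$\Phi_{ij}=\frac{\frac32\lambda_i\lambda_j}{\lambda_i^2+\frac52\lambda_i\lambda_j+\lambda_j^2}.$$

Thus $\Phi_{ii}=1/3$. The denominator is at most $\frac98(\lambda_i+\lambda_j)^2$, so

$$\Phi_{ii}-\Phi_{ij}=\frac{(\lambda_i-\lambda_j)^2}{3\big(\lambda_i^2+\frac52\lambda_i\lambda_j+\lambda_j^2\big)}\ge\frac8{27}\Delta_{ij}^2.\tag{14}$$

Define the plan

$$q_j(t)=\frac mN-41\varepsilon\Big(\varphi_j(t)-\frac1N\sum_l\varphi_l(t)\Big).$$

Its daily sum is $m$, and $|q_j(t)-m/N|\le82\varepsilon$. Since $\gamma_0\ge2500\varepsilon$, Theorem 1 applies with $\mu=2400\varepsilon$ and the lists $D_j=(\delta_j,\delta_j)$.

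By (4), $G_i(\delta_i)=Q_i(\delta_i)$ and $|G_j(\delta_i)-Q_j(\delta_i)|\le12\varepsilon\Delta_{ij}^2$. Together with (14), this gives

$$G_j(\delta_i)-G_i(\delta_i)\ge41\varepsilon(\Phi_{ii}-\Phi_{ij})-12\varepsilon\Delta_{ij}^2\ge\frac4{27}\,\varepsilon\Delta_{ij}^2\ge0.$$

So the schedule is envy-free. By (3), $G_i(\delta_i;t)\le m/N+102\varepsilon$, and Lemma 1 gives the IC statement.

(b) With a common factor $\delta$, the shares sum to $m$, so envy-freeness forces each of them to equal $m/N$. The day-0 argument in Corollary 1 then gives $1-\delta\le\gamma_0$. □

## REFERENCES

[1] L. Song, Y. Xiao and M. van der Schaar, "Demand side management in smart grids using a repeated game framework," arXiv:1311.1887, 2013.

[2] S. Sorin, "On repeated games with complete information," *Math. Oper. Res.*, vol. 11, 1986.

[3] D. Fudenberg and E. Maskin, "On the dispensability of public randomization in discounted repeated games," *J. Econ. Theory*, vol. 53, 1991.

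[4] E. Lehrer and A. Pauzner, "Repeated games with differential time preferences," *Econometrica*, vol. 67, 1999.

[5] A. Dasgupta and S. Ghosh, "Self-accessibility and repeated games with asymmetric discounting," *J. Econ. Theory*, vol. 200, 2022.

[6] C. Cavounidis, S. Ghosh, J. Hörner, E. Solan and S. Takahashi, "Blackwell equilibrium in repeated games," arXiv:2501.05481, 2025.

[7] A. Mackenzie and V. Komornik, "Fairly taking turns," *Games Econ. Behav.*, vol. 142, 2023.

[8] F. Brandl and A. Mackenzie, "Patience ensures fairness," arXiv:2311.06092, 2023.

[9] C. S. Güntürk, "Approximation by power series with ±1 coefficients," *Int. Math. Res. Not.*, 2005.

[10] P. Borwein, T. Erdélyi and G. Kós, "Littlewood-type problems on [0,1]," *Proc. London Math. Soc.*, vol. 79, 1999.

[11] K. G. Hare and N. Sidorov, "Multidimensional self-affine sets: non-empty interior and the set of uniqueness," arXiv:1506.08714, 2015.

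[12] F. Krahmer and R. Ward, "Lower bounds for the error decay incurred by coarse quantization schemes," arXiv:1004.3517, 2010.

[13] C. S. Güntürk, "One-bit sigma-delta quantization with exponential accuracy," *Comm. Pure Appl. Math.*, vol. 56, 2003.

[14] D. J. Newman, "Derivative bounds for Müntz polynomials," *J. Approx. Theory*, vol. 18, 1976.

[15] S. K. Baruah, N. K. Cohen, C. G. Plaxton and D. A. Varvel, "Proportionate progress: a notion of fairness in resource allocation," *Algorithmica*, vol. 15, 1996.

[16] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
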